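\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Minimax Rates for High-dimensional Autoregressive\\ Generalized Linear Models with Unbounded Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear autoregressive models describe how events at some nodes of a network change the later activity of others. The known error bound for the sparsity-regularized maximum likelihood estimator requires most observation vectors to be bounded, and it depends on the smallest curvature that the likelihood can have. This paper proves a bound that needs neither bounded observations nor strong convexity, and that depends on the average information about each edge. It then determines the minimax rate for inhibitory networks with Poisson, negative binomial, Bernoulli or other exponential family counts. With $M$ nodes, $s$ edges, in-degree at most $\rho$ and $T$ observations, the optimal squared Frobenius error is of order
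\[
\frac{e^{2\gamma\rho}}{\rho}\cdot\frac{s\log M}{T},\qquad \gamma=Z(\nu_{\max})-Z(\nu_{\max}-b),
\]
where $Z$ is the log-partition function, $\nu_{\max}$ the largest offset and $b$ the largest edge strength. This holds when $s/\rho$ is at least a power of $M$ and $T$ exceeds $e^{2\gamma\rho}$ by a polylogarithmic factor. The rate is attained by a convex program that does not use $s$ or $\rho$, from any initial state and without a mixing condition.
\end{abstract}

\section{Count Networks in High Dimensions}

Suppose that we count the spikes of many neurons in consecutive time bins and want to learn which neurons inhibit which. Inhibition removes the very events that would reveal it. A neuron with many inhibitors seldom fires, so it tells us little about its inputs and has few chances to act on its outputs. An experimenter will therefore ask: \emph{how much longer must the recording be when each neuron has one more input?} We show that, in the worst case, the required duration grows geometrically with the number of inputs, and we find the ratio.

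We work with the vector generalized linear autoregressive (GLAR) model of Hall, Raskutti and Willett \cite{HRW}, which includes a multivariate version of log-linear Poisson autoregression \cite{FT}. Several related models have a high-dimensional theory. Basu and Michailidis \cite{BM} treat stable Gaussian autoregressions. Pandit et al.\ \cite{Pandit} treat Bernoulli processes with many lags under a contraction condition. Han, Tsay and Wu \cite{HTW} study generalized linear models with weakly dependent, possibly heavy-tailed data. For Hawkes processes there are oracle inequalities \cite{HRR} and, at fixed degree, matching bounds of order $\log M$ on the observation time \cite{Link}. For Ising models, a cost exponential in the degree is known to be unavoidable \cite{SW}.

The closest earlier result is Theorem 1 of \cite{HRW}. It assumes that a fraction $\xi$ of the observation vectors have all entries bounded by $U$, that $Z$ is $\sigma$-strongly convex on an interval whose length grows like $\rho U$, and that certain conditional second-moment matrices have eigenvalues at least $\omega$. For a penalty $\lambda$ that dominates the noise and for $T\gtrsim\rho^3\log M$, it gives
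\begin{equation}\label{eq:old}
\|\widehat A-A^*\|_F^2\le \frac{144\,s\lambda^2}{\xi^2\sigma^2\omega^2}.
\end{equation}
For Poisson counts with weights in $[-b,0]$, the resulting rate is $e^{20bU\rho}\,s\log^6(MT)/T$. Mark, Raskutti and Willett \cite{MRW} change the model by clipping the counts at a level $U$; their bound has the same logarithms and a factor of order at least $e^{4bU\rho}$. For categorical data, Zheng et al.\ \cite{ZRWM} obtain the rate $s\log M/T$ when $T\gtrsim\rho^2\log M$, with constants that depend on the row sums of the network. None of these three bounds identifies the true dependence on $\rho$.

Two features of count data stand in the way. First, $U$ cannot be a constant. Even for the empty Poisson network, the largest of $M$ counts is typically of order $\log M/\log\log M$, so $e^{20bU\rho}$ grows faster than any power of $\log M$. Second, edges into the same node can carry exponentially different amounts of information. One penalty level and one curvature constant cannot describe all of them well.

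This paper makes the following contributions.
\begin{itemize}
\item An error bound for general GLAR models without boundedness or strong convexity (Theorem~\ref{thm:main}). It contains \eqref{eq:old} up to an absolute constant.
\item The rate $s\lambda^2$ for weights of either sign, on trajectories with bounded mean squares (Corollary~\ref{cor:ms}). This applies to unclipped Poisson networks with excitation, which \cite{HRW} excludes.
\item The bound $\rho^{-1}e^{2\gamma\rho}s\log M/T$ for inhibitory count networks (Theorem~\ref{thm:upper}).
\item A matching lower bound for all estimators (Theorem~\ref{thm:lower}).
\end{itemize}

Several tools are borrowed. Data-driven penalty weights for counts appear in \cite{HRR,IPR,Jiang}. The cone argument and the use of truncated quadratics follow \cite{Neg}. We pass from sparse vectors to all vectors by Maurey's random approximation, as in \cite{Oli,LM} for independent samples and in \cite{Barron} for penalized likelihood. We also use a matrix form of the IMS localization formula from the theory of Schr\"odinger operators \cite{CFKS}. The main new steps are a sharp bound on the information in an inhibitory network (Lemma~\ref{lem:info}) and the use of localization to separate edges with different levels of information.

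Section~\ref{sec:form} defines the model and the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses their meaning and limits. Supporting lemmas are in the appendix.

\section{Problem Formulation}\label{sec:form}

Let $p(x|\theta)=h(x)\exp(\phi(x)\theta-Z(\theta))$ be an exponential family on the real line, with $Z=+\infty$ outside its natural domain. The process $(X_t)_{t\ge-1}$ takes values in $\mathbb{R}^M$, $M\ge2$, and starts from an arbitrary state. Write $\E_t$ for expectation given the history up to time $t$. Given that history, the coordinates of $X_{t+1}$ are independent, and
\begin{equation}\label{eq:model}
X_{t+1,m}\sim p(\cdot\,|\,\theta_{t,m}),\qquad \theta_{t,m}=\nu_m+a_m^{*\top}X_t .
\end{equation}
We assume that every $\theta_{t,m}$ is interior to the domain of $Z$, and we write $\theta_t=(\theta_{t,m})_m$. As in \cite{HRW}, the offsets $\nu_m\in[\nu_{\min},\nu_{\max}]$ are known. The unknown matrix $A^*$ has rows $a_m^{*\top}$ with supports $S_m$. The in-degrees $\rho_m=|S_m|$ satisfy $\max_m\rho_m\le\rho$ and $\sum_m\rho_m\le s$, where $\rho$ is an integer and $1\le\rho\le M$.

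We observe the process up to time $T+1$ and fit the last $T$ transitions. The weighted regularized maximum likelihood estimator (RMLE) has rows
\begin{equation}\label{eq:rmle}
\widehat a_m\in\argmin_{a\in[a_{\min},a_{\max}]^M}\ \frac1T\sum_{t=1}^T\Big(Z(\nu_m+a^\top X_t)-\phi(X_{t+1,m})\,a^\top X_t\Big)+\sum_{j=1}^M\lambda_{m,j}|a_j| .
\end{equation}
The interval $[a_{\min},a_{\max}]$ must contain the entries of $A^*$, and it may be the whole line. Equal penalties give the estimator of \cite{HRW}. Our bounds apply to every minimizer. The noise enters through the score
\[
g_{m,j}=\frac1T\sum_{t=1}^T\varepsilon_{t,m}X_{t,j},\qquad \varepsilon_{t,m}=\phi(X_{t+1,m})-Z'(\theta_{t,m}).
\]
Throughout, $\delta\in(0,1/2]$ and $L=\log(M/\delta)$. Sums over $t$ run from $1$ to $T$ unless stated otherwise. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

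\section{Main Results}\label{sec:main}

Fix a row $m$ and write $S$, $\lambda_j$, $g_j$ for $S_m$, $\lambda_{m,j}$, $g_{m,j}$. Choose numbers $\tau,W>0$ and weights $w_t\in[0,W]$, each determined by the history up to time $t$, such that
\begin{equation}\label{eq:curv}
D_t(u):=Z(\theta_{t,m}+u)-Z(\theta_{t,m})-uZ'(\theta_{t,m})\ \ge\ \tfrac12w_tu^2\qquad\text{for }|u|\le\tau .
\end{equation}
Such weights always exist, since $w_t$ may vanish. They record the curvature near the true parameter. Define
\[
\overline Q(v)=\frac1T\sum_t\E_{t-1}\big[w_t\min\{(v^\top X_t)^2,\tau^2\}\big],\qquad V_j=\frac1T\sum_tw_tX_{t,j}^2 .
\]
Thus $\overline Q$ is a truncated, time-averaged Fisher information. For $I\in(0,\infty)^M$ put $\|v\|_I^2=\sum_jI_jv_j^2$ and $\|v\|_{1,\lambda}=\sum_j\lambda_j|v_j|$, and let
\[
R^2=\sum_{j\in S}\frac{\lambda_j^2}{I_j},\qquad
\mathcal B=\big\{v:\ \|v\|_I\le250R,\ \ \|v\|_{1,\lambda}\le1000R^2\big\}.
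\]
Finally, fix a deterministic range $0<\lambda_-\le\lambda_+$ for the penalties and set
\[
\eta=\frac{W\tau^2L_0}{T},\qquad L_0=\log\frac{4M\log_2(2\lambda_+/\lambda_-)}{\delta}.
\]

\begin{assumption}\label{as:main}
On the observed trajectory, the vectors $\lambda\in[\lambda_-,\lambda_+]^M$ and $I\in(0,\infty)^M$ satisfy:
\begin{enumerate}
\item $\lambda_j\ge2|g_j|$ and $\lambda_j^2\ge\eta\max(I_j,V_j)$ for every $j$;
\item $\overline Q(v)\ge\|v\|_I^2$ for every $v\in\mathcal B$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, simultaneously for all $\lambda$ and $I$ that satisfy Assumption~\ref{as:main}, the error $\Delta=\widehat a_m-a_m^*$ belongs to $\mathcal B$. In particular,
\[
\sum_{j=1}^MI_j\Delta_j^2\le250^2\sum_{j\in S_m}\frac{\lambda_j^2}{I_j}.
\]
\end{theorem}

Because the statement is simultaneous, both $\lambda$ and $I$ may depend on the data.

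To compare with \eqref{eq:old}, let $\tilde a=\max(|a_{\min}|,|a_{\max}|)<\infty$ and $\tilde\nu=\max(|\nu_{\min}|,|\nu_{\max}|)$. Suppose that $Z$ is $\sigma$-strongly convex for $|\theta|\le\tilde\nu+9\rho\tilde aU$. Take the eigenvalue condition of \cite{HRW} in the averaged form that
\[
\frac1T\sum_t\E_{t-1}\big[\one\{\|X_t\|_\infty\le U\}X_tX_t^\top\big]
\]
has eigenvalues at least $\xi\omega$. For a fixed common penalty $\lambda\ge2\max_j|g_j|$ and $\rho_m\ge1$, choose
\[
w_t=\sigma\one\{\|X_t\|_\infty\le U\},\qquad I_j=\xi\sigma\omega,\qquad \tau=\frac{1000U\rho_m\lambda}{\xi\sigma\omega}.
\]
The truncation is inactive on $\mathcal B$, and $I_j,V_j\le\sigma U^2$. Hence Assumption~\ref{as:main} holds once $T\ge10^6U^4\rho_m^2L_0/(\xi\omega)^2$. If $\tau\le8\rho\tilde aU$, then \eqref{eq:curv} holds and the theorem applies. Otherwise $\tilde a<125\lambda/(\xi\sigma\omega)$, and \eqref{eq:cone} below gives $\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1\le16\rho_m\tilde a^2$. In both cases $\|\Delta\|_2^2\le500^2\rho_m\lambda^2/(\xi\sigma\omega)^2$. This is the row-wise form of \eqref{eq:old}, with a larger absolute constant and with $\rho^2$ in place of $\rho^3$ in the sample size. The next two examples do not assume bounded observations.

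\subsection{Example 1: Weights of Either Sign}

For families defined on the whole line, the three conditions of \cite{HRW} can be replaced by one condition that can be checked from the data.

\begin{corollary}\label{cor:ms}
Suppose that $Z$ is finite on $\mathbb R$, that $Z''>0$, and that $|\nu_m|+\|a_m^*\|_1\le\Theta$ for all $m$, where $\Theta\ge1$. Let $B\ge1$. There are $c,C$, depending only on the family, $\Theta$ and $B$, with the following property. Fix a common penalty $\lambda>0$ with $L/T\le\lambda^2\le c/\rho$. With probability at least $1-\delta$, if
\begin{equation}\label{eq:ms}
\max_j\frac1T\sum_{t=0}^TX_{t,j}^2\le B^2\qquad\text{and}\qquad\lambda\ge2\max_{m,j}|g_{m,j}|,
\end{equation}
then $\|\widehat a_m-a_m^*\|_2^2\le C\rho_m\lambda^2$ for all $m$, and $\|\widehat A-A^*\|_F^2\le Cs\lambda^2$.
\end{corollary}

The score can also be controlled by time averages. Put $Y_{m,j}=T^{-1}\sum_t(\varepsilon_{t,m}^2+Z''(\theta_{t,m}))X_{t,j}^2$. The standard inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(uTg_{m,j}-u^2TY_{m,j}/2)$ has mean at most one for every real $u$. So, outside an event of probability $\delta$, every pair $(m,j)$ with $Y_{m,j}\le B^2$ has $|g_{m,j}|\le B\sqrt{2\log(2M^2/\delta)/T}$. When all these averages are bounded, Corollary~\ref{cor:ms} gives the rate $sL/T$ as soon as $T\ge C\rho L$.

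\subsection{Example 2: Inhibitory Count Networks}\label{sec:count}

We now allow the row sums of $A^*$ to grow and determine their cost.

\begin{assumption}\label{as:count}
The observations take values in $\{0,1,2,\dots\}$, with $\phi(x)=x$ and $h(0),h(1)>0$. The function $Z$ is finite at some point larger than $\nu_{\max}$. For a fixed $b>0$, the matrix $A^*$ belongs to
\[
\mathcal A(s,\rho)=\Big\{A\in[-b,0]^{M\times M}:\ \|A\|_0\le s,\ \max_m\|a_m\|_0\le\rho\Big\}.
\]
\end{assumption}

Under this assumption, constants depend only on $h,\nu_{\min},\nu_{\max},b$ and on the multiplier $\beta$ below. They never depend on $M,T,s,\rho,\delta$ or the initial state. Define
\[
\gamma=Z(\nu_{\max})-Z(\nu_{\max}-b)>0,\qquad K=e^{2\gamma\rho}.
\]
With $\mu=e^{\nu_{\max}}$, the common families give the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
Family & $Z(\theta)$ & $\gamma$\\ \hline
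Poisson & $e^\theta$ & $\mu(1-e^{-b})$\\
Binomial with $r$ trials & $r\log(1+e^\theta)$ & $r\log\frac{1+\mu}{1+\mu e^{-b}}$\\
Negative binomial with shape $r$ ($\mu<1$) & $-r\log(1-e^\theta)$ & $r\log\frac{1-\mu e^{-b}}{1-\mu}$
\end{tabular}
\end{center}
We penalize each edge according to how often its two ends fire in succession:
\begin{equation}\label{eq:pen}
\lambda_{m,j}=\beta\sqrt{\frac{N_{m,j}L}{T}},\qquad N_{m,j}=\frac1T\sum_tX_{t+1,m}X_{t,j}.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:count} there is a constant $\beta_0$ such that, for each $\beta\ge\beta_0$, there are constants $C_0,C$ with the following property. If
\begin{equation}\label{eq:T}
T\ge C_0\,\rho^2e^{2\gamma\rho}\log(M/\delta)\log^2(MT/\delta),
\end{equation}
then with probability at least $1-\delta$ the RMLE with penalties \eqref{eq:pen} exists, recovers every zero row exactly, and satisfies
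\[
\|\widehat a_m-a_m^*\|_2^2\le Ce^{\gamma(\rho+\rho_m)}\frac{\log(M/\delta)}{T}\quad\text{for all }m,
\qquad
\|\widehat A-A^*\|_F^2\le C\,\frac{e^{2\gamma\rho}}{\rho}\,\frac{s\log(M/\delta)}{T}.
\]
\end{theorem}

For Poisson counts, this replaces the exponent $20bU\rho$ of \cite{HRW} by $2\mu(1-e^{-b})\rho$, and the factor $\log^6(MT)$ by $\log M$. The row bound also lacks the usual factor $\rho_m$. The next theorem shows that there is nothing further to gain.

\begin{theorem}\label{thm:lower}
Let the family satisfy Assumption~\ref{as:count}, let $\rho\le M/2$ and $64\le s/\rho\le M$, and take $\nu_m=\nu_{\max}$ for all $m$ and $X_{-1}=0$. For every $T\ge1$ and every estimator $\widetilde A$ based on $X_{-1},\dots,X_{T+1}$, there is $A^*\in\mathcal A(s,\rho)$ such that
\[
\Prob\Big(\|\widetilde A-A^*\|_F^2\ge c\,\frac s\rho\min\Big\{1,\frac{e^{2\gamma\rho}\log(s/\rho)}{T}\Big\}\Big)\ge\frac12 .
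\]
\end{theorem}

Let $\mathcal R$ be the infimum of the squared Frobenius errors that an estimator can guarantee with probability $3/4$, uniformly over $\mathcal A(s,\rho)$, the offsets and the initial state. The two theorems determine $\mathcal R$.

\begin{corollary}\label{cor:minimax}
Fix $\alpha\in(0,1]$. Under Assumption~\ref{as:count}, if $\rho\le M/2$, $\max(64,M^\alpha)\le s/\rho\le M$, and \eqref{eq:T} holds with $\delta=1/4$, then
\[
c\,\alpha\,\frac{e^{2\gamma\rho}}{\rho}\frac{s\log M}{T}\ \le\ \mathcal R\ \le\ C\,\frac{e^{2\gamma\rho}}{\rho}\frac{s\log M}{T}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $Q(v)=T^{-1}\sum_tw_t\min\{(v^\top X_t)^2,\tau^2\}$. We compare $Q$ with $\overline Q$ on a countable set, and then round the estimation error to that set.

\paragraph{The event.} Let $\Lambda=\{2^i\lambda_-:i=0,1,\dots\}\cap[\lambda_-,\lambda_+]$. Call the vectors $\pm(\eta/\lambda')e_j$ \emph{atoms}, where $\lambda'\in\Lambda$ and $e_j$ is a coordinate vector. If $z$ is a fixed sum of $n\ge1$ atoms, Lemma~\ref{lem:chernoff} with $u=1/2$ and $x=nL_0$ gives
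\begin{equation}\label{eq:atoms}
\overline Q(z)\le2Q(z)+4n\eta
\end{equation}
except with probability $e^{-nL_0}$. Since $\sum_{n\ge1}(2M|\Lambda|)^ne^{-nL_0}\le\sum_{n\ge1}(\delta/2)^n\le\delta$, inequality \eqref{eq:atoms} holds for all such sums with probability at least $1-\delta$. It also holds for the empty sum. The rest of the proof takes place on this event, which does not depend on $\lambda$ or $I$.

\paragraph{The basic inequality.} Let $d=\alpha\Delta$ with $\alpha\in[0,1]$. By convexity, the objective at $a_m^*+d$ is no larger than at $a_m^*$. With $|g_j|\le\lambda_j/2$ this gives
\[
0\le\frac1T\sum_tD_t(d^\top X_t)\le\frac32\|d_S\|_{1,\lambda}-\frac12\|d_{S^c}\|_{1,\lambda}.
\]
Together with the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{eq:cone}
\|d\|_{1,\lambda}\le4\|d_S\|_{1,\lambda}\le4R\|d\|_I .
\end{equation}
The function $D_t$ is convex and has its minimum at zero, so \eqref{eq:curv} gives $D_t(u)\ge\frac12w_t\min(u^2,\tau^2)$ for all $u$. Therefore $Q(d)\le3R\|d\|_I$.

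If $S$ is empty, then $\Delta=0$ by \eqref{eq:cone}. Otherwise it suffices to prove $\|\Delta\|_I\le250R$. Suppose that this fails, and choose $\alpha$ so that $\|d\|_I=250R$. Then
\[
\|d\|_{1,\lambda}\le1000R^2,\qquad Q(d)\le750R^2 .
\]

\paragraph{Rounding.} Choose $\lambda_j'\in\Lambda$ with $\lambda_j/2<\lambda_j'\le\lambda_j$, and set $q_j=\eta/\lambda_j'$. Part 1 of Assumption~\ref{as:main}, applied to any index in $S$, shows that $\eta\le R^2$. It also gives, for all $j$,
\[
q_j\max(I_j,V_j)\le2\lambda_j,\qquad \eta/q_j\le\lambda_j,\qquad q_j\lambda_j\le2R^2 .
\]
Independently for each $j$, round $|d_j|/q_j$ to a neighboring integer $n_j$ without bias, and set $z_j=\operatorname{sign}(d_j)q_jn_j$. Let $\E'$ denote expectation over the rounding only. Then $\E'z=d$, the variance of $z_j$ is at most $q_j|d_j|$, and $z$ is a sum of $n=\sum_jn_j$ atoms with $\eta\E'n\le\|d\|_{1,\lambda}$.

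Since $\min\{(x+y)^2,\tau^2\}\le2\min(x^2,\tau^2)+2y^2$,
\[
\E'Q(z)\le2Q(d)+2\sum_jV_jq_j|d_j|\le2Q(d)+4\|d\|_{1,\lambda}\le5500R^2 .
\]
By \eqref{eq:atoms}, it follows that $\E'\overline Q(z)\le15000R^2$.

For a bound in the other direction, let $\Gamma=\max\{1,\|z\|_I/(250R),\|z\|_{1,\lambda}/(1000R^2)\}$. Then $z/\Gamma\in\mathcal B$, so $\overline Q(z)\ge\overline Q(z/\Gamma)\ge\|z\|_I^2/\Gamma^2$. The variance bound gives
\[
\E'\|z\|_I^2\le\|d\|_I^2+2\|d\|_{1,\lambda},\qquad
\E'\|z\|_{1,\lambda}^2\le\|d\|_{1,\lambda}^2+2R^2\|d\|_{1,\lambda},
\]
and hence $\E'\Gamma^2\le1+1.032+1.002<4$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E'\overline Q(z)\ge\frac{(\E'\|z\|_I)^2}{\E'\Gamma^2}\ge\frac{\|d\|_I^2}{4}=15625R^2 .
\]
This is a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:ms}}

Let $\psi(\theta)$ be the quantity in Lemma~\ref{lem:anti} for a coordinate with law $p(\cdot|\theta)$. These laws are nondegenerate, mutually absolutely continuous and continuous in total variation. For a large enough $k$ in that lemma, we therefore have $\psi(\theta)\ge\psi_0>0$ whenever $|\theta|\le2\Theta B$.

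Under \eqref{eq:ms}, the averages of $|\theta_{t-1,j}|$ and of $|\theta_{t,j}|$ over $1\le t\le T$ are at most $\Theta B$. So for each $j$, $|\theta_{t-1,j}|\le2\Theta B$ for at least half of the times. Lemma~\ref{lem:anti} gives
\[
\frac1T\sum_t\E_{t-1}\min\{(v^\top X_t)^2,\|v\|_2^2\}\ge\frac{\psi_0}{48}\|v\|_2^2 .
\]
Let $G=384\Theta B/\psi_0$. By Lemma~\ref{lem:chernoff}, outside an event of probability $\delta/2$, condition \eqref{eq:ms} implies for all $m$ that
\[
\frac1T\sum_t\E_{t-1}\one\{|\theta_{t,m}|>G\}\le\frac{2\Theta B}{G}+\frac{4\log(2M/\delta)}{T}\le\frac{\psi_0}{96},
\]
where we used $L/T\le c$. Take $\sigma=\min_{|\theta|\le G+1}Z''(\theta)$, $w_t=\sigma\one\{|\theta_{t,m}|\le G\}$ and $I_j=\sigma\psi_0/96$. For any $\tau\le1$, condition \eqref{eq:curv} holds, and the last two displays give $\overline Q(v)\ge\|v\|_I^2$ whenever $\|v\|_2\le\tau$.

Apply Theorem~\ref{thm:main} to each row, with $\lambda_\pm=\lambda$ and failure probability $\delta/(2M)$. We have $V_j\le\sigma B^2$ and $\eta\le C\tau^2L/T$, so part 1 of Assumption~\ref{as:main} holds if $\tau$ is a small constant. Every $v\in\mathcal B$ has $\|v\|_2^2\le C\rho_m\lambda^2$, which is at most $\tau^2$ if $c$ is small. This verifies part 2 and gives the stated bound. \qed

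\subsection{Proof of Theorem \ref{thm:upper}}

We use the constant $\tau$ and the function $\ell$ of Lemma~\ref{lem:family}. The row index $m$ is suppressed where possible.

\subsubsection{Part 1: The information about each edge}

Define
\[
\zeta_{t,j}=\exp\big(a_j^{*\top}X_{t-1}-\ell(a_m^*,\theta_{t-1})\big)\in(0,1],\qquad J_j=\frac1T\sum_t\zeta_{t,j},
\]
\[
H=\frac1T\sum_te^{\theta_{t,m}}X_tX_t^\top,\qquad \overline H=\frac1T\sum_t\E_{t-1}\big[e^{\theta_{t,m}}X_tX_t^\top\big].
\]
By \eqref{eq:tilt}, weighting the conditional law of $X_t$ by $e^{\theta_{t,m}}$ produces the factor $e^{\nu_m-\ell(a_m^*,\theta_{t-1})}$ and the product law with parameter $\vartheta=\theta_{t-1}+a_m^*$. Here $e^{\vartheta_j}\asymp e^{a_j^{*\top}X_{t-1}}$. Apply part 1 of Lemma~\ref{lem:family} to this product law. Apply also Lemma~\ref{lem:anti} with $k=1$, for which $\psi_j\ge2p(0|\vartheta_j)p(1|\vartheta_j)\ge ce^{\vartheta_j}$. We obtain, for all $j,k$ and $v$,
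\begin{gather}
0\le\overline H_{jk}\le C\min(J_j,J_k),\qquad \frac1T\sum_t\E_{t-1}\big[e^{\theta_{t,m}}\one\{X_{t,j}=1\}\big]\ge cJ_j,\label{eq:Hbar}\\
v^\top\overline Hv\ge\frac1T\sum_t\E_{t-1}\big[e^{\theta_{t,m}}\min\{(v^\top X_t)^2,\|v\|_2^2\}\big]\ge c\|v\|_J^2 .\label{eq:small}
\end{gather}
So $J_j$ measures the information about the edge from $j$ to $m$. The next lemma expresses a trade-off. An edge from a parent that seldom fires is hard to estimate. But such a parent seldom inhibits $m$, and this raises the information available for all edges into $m$.

\begin{lemma}\label{lem:info}
Under \eqref{eq:T}, with probability at least $1-\delta/4$, every row $m$ has a subset $S_0\subseteq S_m$ such that
\[
\min_{1\le j\le M}J_j\ge c\,(1+|S_0|)\,e^{-\gamma(\rho+\rho_m)},\qquad J_k\ge J^\sharp:=c\,e^{-\gamma\rho_m}\quad\text{for }k\in S_m\setminus S_0 .
\]
\end{lemma}

\begin{proof}
Put $\ell_{t,k}=\ell(a_k^*,\theta_{t-2})\in[0,\gamma\rho]$. Fix $j$, and let $\widetilde\E$ be expectation when $X_{t-1}$ has the product law with parameter $\theta_{t-2}+a_j^*$. By \eqref{eq:tilt} and Jensen's inequality,
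\[
\E_{t-2}\zeta_{t,j}=e^{-\ell_{t,j}}\,\widetilde\E e^{-\ell(a_m^*,\theta_{t-1})}\ge\exp\big(-\ell_{t,j}-\widetilde\E\,\ell(a_m^*,\theta_{t-1})\big).
\]
The sum defining $\ell(a_m^*,\theta_{t-1})$ has one nonzero term for each $k\in S_m$. That term is at most $\gamma$, and also at most $bZ'(\theta_{t-1,k})\le Ce^{a_k^{*\top}X_{t-1}}$. By part 2 of Lemma~\ref{lem:family},
\[
\widetilde\E e^{a_k^{*\top}X_{t-1}}=e^{-\ell(a_k^*,\,\theta_{t-2}+a_j^*)}\le e^{-c\ell_{t,k}} .
\]
So there is a constant $\ell_0$ such that the term has $\widetilde\E$-mean at most $\gamma/2$ whenever $\ell_{t,k}\ge\ell_0$. With $n_t=|\{k\in S_m:\ell_{t,k}\ge\ell_0\}|$, we get
\begin{equation}\label{eq:twostep}
\E_{t-2}\zeta_{t,j}\ge\exp(-\ell_{t,j}-\gamma\rho_m+\gamma n_t/2)\ge1/K .
\end{equation}
The variable $\zeta_{t,j}$ is known at time $t-1$. Apply Lemma~\ref{lem:chernoff} to the shifted filtration, with $u=1/2$ and $x=\log(4M^2/\delta)$. Since $T\ge8Kx$, with probability at least $1-\delta/4$,
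\[
J_j\ge\frac1{4T}\sum_t\E_{t-2}\zeta_{t,j}\qquad\text{for all }m,j.
\]
Let $S_0$ consist of those $k\in S_m$ for which $\ell_{t,k}\ge\ell_0$ for at least half of the times. Then $T^{-1}\sum_tn_t\ge|S_0|/2$. The first claim follows from \eqref{eq:twostep}, $\ell_{t,j}\le\gamma\rho$ and $e^y\ge1+y$. If $k\in S_m\setminus S_0$, then $\ell_{t,k}<\ell_0$ for at least half of the times, so $J_k\ge e^{-\ell_0-\gamma\rho_m}/8$.
\end{proof}

The empirical quantities concentrate at the scales $J_j$. The proof of the following lemma is in the appendix.

\begin{lemma}\label{lem:conc}
Let $\kappa\in(0,1]$, and let $C_0$ in \eqref{eq:T} be large enough in terms of $\kappa$. There is $U\in[1,C\log(MT/\delta)]$ such that, with probability at least $1-3\delta/4$, the conclusion of Lemma~\ref{lem:info} holds and, for all $m,j,k$ and $1\le t\le T$,
\[
X_{t,j}\le U,\qquad |H_{jk}-\overline H_{jk}|\le\frac\kappa\rho\min(J_j,J_k),\qquad |g_j|\le C\sqrt{\frac{J_jL}{T}},\qquad N_{m,j}\asymp J_j .
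\]
The constants in these bounds do not depend on $\kappa$, $\beta$ or $C_0$.
\end{lemma}

We work on this event. We choose $\beta$ first, then $\kappa$, and then $C_0$.

\subsubsection{Part 2: A first error bound}

We have $\lambda_j\asymp\beta\sqrt{J_jL/T}$ and $c/K\le J_j\le1$. The penalties are positive, and the loss is lower semicontinuous and bounded below, since $Z(\theta)-x\theta\ge\log h(x)$. So a minimizer exists.

By Lemma~\ref{lem:family}, condition \eqref{eq:curv} holds with $w_t=ce^{\theta_{t,m}}$, and $W$ is a constant. Apply Theorem~\ref{thm:main} with failure probability $\delta/(4M)$ and with
\[
I_j=cJ_j,\qquad\lambda_-=c\beta\sqrt{L/(KT)},\qquad\lambda_+=C\beta\sqrt{L/T}.
\]
Since $\log K\le CM$, we have $\eta\le CL/T$. Also $V_j\le CH_{jj}\le CJ_j$. These constants do not depend on $\beta$, so part 1 of Assumption~\ref{as:main} holds for $\beta\ge\beta_0$.

From now on constants may depend on $\beta$. We have $R^2\le C\rho_mL/T$, so each $v\in\mathcal B$ satisfies $\|v\|_2^2\le C\rho KL/T\le\tau^2$. Part 2 of the assumption then follows from \eqref{eq:small}. With total probability at least $1-\delta$, every row therefore satisfies
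\begin{equation}\label{eq:first}
\|\Delta\|_J^2\le C\rho_m\frac LT,\qquad\sum_j\sqrt{J_j}\,|\Delta_j|\le C\rho_m\sqrt{\frac LT}.
\end{equation}
In particular, zero rows are recovered exactly.

\subsubsection{Part 3: Localization to the edges with little information}

Inequality \eqref{eq:first} would allow all of the error to fall on the edges with the least information, which would cost an extra factor $\rho_m$. We now rule this out.

By \eqref{eq:first} and \eqref{eq:T}, $|\Delta^\top X_t|\le U\|\Delta\|_1\le CU\rho\sqrt{KL/T}\le\tau$ for $1\le t\le T$. So the loss is differentiable at $\widehat a_m$, with gradient $\widehat H\Delta-g$, where
\[
\widehat H=\frac1T\sum_t\widehat w_tX_tX_t^\top,\qquad\widehat w_t=\int_0^1Z''(\theta_{t,m}+u\Delta^\top X_t)\,du\asymp e^{\theta_{t,m}} .
\]
In particular, $\widehat H\succeq cH$ and $0\le\widehat H_{jk}\le C\min(J_j,J_k)$. Introduce a cutoff that varies slowly with $\log J_j$:
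\[
\chi_j=\min\Big\{1,\ \frac2{\gamma\rho}\max\Big(0,\log\frac{J^\sharp}{J_j}\Big)\Big\},\qquad z_j=\chi_j\Delta_j,\qquad y_j=\chi_j^2\Delta_j .
\]

The point $\widehat a_m-\alpha y$ is feasible for $\alpha\in[0,1]$. Optimality as $\alpha\downarrow0$ gives $y^\top(\widehat H\Delta-g)\le\|y_S\|_{1,\lambda}-\|y_{S^c}\|_{1,\lambda}$. By Lemma~\ref{lem:info}, $\chi$ vanishes on $S\setminus S_0$. Hence
\begin{equation}\label{eq:kkt}
y^\top\widehat H\Delta+\frac12\|y\|_{1,\lambda}\le2\|y_S\|_{1,\lambda}\le C\sqrt{\frac{|S_0|L}{T}}\,\|z\|_J .
\end{equation}

Symmetry of $\widehat H$ gives the localization formula
\[
y^\top\widehat H\Delta=z^\top\widehat Hz+\frac12\sum_{j,k}(\chi_j-\chi_k)^2\widehat H_{jk}\Delta_j\Delta_k .
\]
Put $r_{jk}=|\log(J_j/J_k)|$. Then $|\chi_j-\chi_k|\le2r_{jk}/(\gamma\rho)$ and $\min(J_j,J_k)=\sqrt{J_jJ_k}\,e^{-r_{jk}/2}$. Because $r^2e^{-r/2}$ is bounded for $r\ge0$, inequality \eqref{eq:first} yields
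\begin{equation}\label{eq:ims}
|y^\top\widehat H\Delta-z^\top\widehat Hz|\le\frac C{\rho^2}\Big(\sum_j\sqrt{J_j}\,|\Delta_j|\Big)^2\le C\frac LT .
\end{equation}

Next, $z_j^2=|\Delta_j||y_j|$. By the Cauchy--Schwarz inequality and \eqref{eq:first},
\[
\Big(\sum_j\sqrt{J_j}\,|z_j|\Big)^2\le\Big(\sum_j\sqrt{J_j}\,|\Delta_j|\Big)\Big(\sum_j\sqrt{J_j}\,|y_j|\Big)\le C\rho\|y\|_{1,\lambda}.
\]
Together with \eqref{eq:small} and Lemma~\ref{lem:conc}, this gives
\begin{equation}\label{eq:low}
z^\top\widehat Hz\ge c\,z^\top Hz\ge c\|z\|_J^2-C\kappa\|y\|_{1,\lambda}.
\end{equation}
Fix $\kappa$ so that $C\kappa\le1/2$. Combining \eqref{eq:kkt}, \eqref{eq:ims} and \eqref{eq:low} gives $c\|z\|_J^2\le C\sqrt{|S_0|L/T}\,\|z\|_J+CL/T$, and therefore
\[
\|z\|_J^2\le C(1+|S_0|)\frac LT .
\]

If $\chi_j=1$, then $\Delta_j=z_j$. If $\chi_j<1$, then $J_j>J^\sharp e^{-\gamma\rho/2}$. By Lemma~\ref{lem:info} and \eqref{eq:first},
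\[
\|\Delta\|_2^2\le\frac{\|z\|_J^2}{\min_jJ_j}+\frac{e^{\gamma\rho/2}\|\Delta\|_J^2}{J^\sharp}
\le C\big(e^{\gamma\rho}+\rho e^{\gamma\rho/2}\big)e^{\gamma\rho_m}\frac LT\le Ce^{\gamma(\rho+\rho_m)}\frac LT .
\]
This is the row bound. Finally, for $1\le\rho_m\le\rho$ we have $\rho/\rho_m\le1+\rho-\rho_m\le Ce^{\gamma(\rho-\rho_m)}$, so $e^{\gamma\rho_m}\le C\rho_me^{\gamma\rho}/\rho$. Summing over the nonzero rows gives the Frobenius bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $n=\lfloor s/(4\rho)\rfloor$, so that $16\le n\le M/4$. Choose disjoint sets of $\rho$ \emph{sources}, $n$ \emph{relays} and $n$ \emph{targets}. Define $A^0$ as follows. Every relay receives weight $-b$ from all the sources. Every target receives weight $-b$ from the first $\rho-1$ sources. All other entries are zero. For $\pi\in\{1,\dots,n\}^n$ and $\epsilon\in(0,b]$, obtain $A^\pi$ by adding an edge of weight $-\epsilon$ from relay $\pi_i$ to target $i$, for each $i$. Then $A^\pi\in\mathcal A(s,\rho)$.

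Let $P_\pi$ and $P_0$ be the corresponding laws of the trajectory. By Lemma~\ref{lem:family}, for $u\ge0$ and $\theta\le\nu_{\max}$,
\[
\mathrm{KL}\big(p(\cdot|\theta-u)\,\|\,p(\cdot|\theta)\big)=Z(\theta)-Z(\theta-u)-uZ'(\theta-u)\le Cu^2e^\theta .
\]
Let $\theta^0_t$ be the natural parameter of a target computed from $X_t$ with the matrix $A^0$. It depends only on the sources at time $t$. By the chain rule, $\mathrm{KL}(P_\pi\|P_0)$ is at most the sum, over the targets and over $-1\le t\le T$, of $C\epsilon^2\E[e^{\theta_t^0}X_{t,j}^2]$. Here $j$ is the relay assigned to the target, and the expectation is under $P_\pi$.

The term $t=-1$ vanishes, and the term $t=0$ is at most $C\epsilon^2$. From time $0$ on, the sources are independent draws from $p(\cdot|\nu_{\max})$, and their values at time $t$ are independent of the relays at time $t$. Each source satisfies $\E e^{-bX}=e^{-\gamma}$. For $t\ge1$ we thus have $\E e^{\theta^0_t}=e^{\nu_{\max}-\gamma(\rho-1)}$ and $\E X_{t,j}^2\le C\E e^{\theta_{t-1,j}}\le Ce^{-\gamma\rho}$. It follows that
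\[
\mathrm{KL}(P_\pi\|P_0)\le Cn\epsilon^2(1+T/K).
\]
Take $\epsilon^2=c\min\{1,K\log(n)/T\}$, with $c$ so small that $\epsilon\le b$ and the divergence is at most $n\log(n)/16$.

A Hamming ball of radius $n/2$ in $\{1,\dots,n\}^n$ has at most $2^nn^{n/2}$ points. Greedy selection gives a set $\Pi$ with pairwise distances at least $n/2$ and $|\Pi|\ge(\sqrt n/2)^n\ge n^{n/4}$. Distinct elements of $\Pi$ satisfy $\|A^\pi-A^{\pi'}\|_F^2\ge n\epsilon^2$. For uniform $\pi\in\Pi$, the mutual information between $\pi$ and the data is at most $\max_\pi\mathrm{KL}(P_\pi\|P_0)$. By Fano's inequality, every test errs with average probability at least
\[
1-\frac{n\log(n)/16+\log2}{n\log(n)/4}\ge\frac12 .
\]
Apply this to the test that picks the $A^\pi$ nearest to $\widetilde A$. When it errs, $\|\widetilde A-A^\pi\|_F^2\ge n\epsilon^2/4$. Since $n\asymp s/\rho$ and $\log n\asymp\log(s/\rho)$, the theorem follows. \qed

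\section{Discussion}\label{sec:disc}

Corollary~\ref{cor:minimax} answers the opening question. In its range, if the number $s/\rho$ of fully connected rows is held fixed, one more input per node multiplies the optimal rate by $e^{2\gamma}$. The simulations in \cite{HRW} use Poisson counts with $\nu=0$, $b=1$ and $\rho=5$. There $e^{2\gamma}\approx3.5$ and $e^{2\gamma\rho}\approx560$, while the exponential factor in the earlier bound is $e^{100U}$.

\subsection{The cost of dense rows}

The authors of \cite{HRW} use a star network to argue informally that dense rows make estimation hard. Theorem~\ref{thm:lower} proves this and identifies the cost. An edge is informative when its source fires and its target would otherwise have fired next. Inhibition at the two ends makes each of these events rarer by a factor $e^{-\gamma\rho}$. This factor is an average of the intensity, whereas the earlier bounds use its minimum. In particular, $\gamma\le-\log p(0|\nu_{\max})$ for every $b$. The exponent thus stays bounded as individual edges become stronger, although our leading constants do depend on $b$.

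\subsection{The number of observations}

By Theorem~\ref{thm:lower}, the worst-case error stays above $cs/\rho$ until $T$ is of order $K\log(s/\rho)$. In the range of Corollary~\ref{cor:minimax}, condition \eqref{eq:T} exceeds this by a factor of order $\rho^2\log^2(MT)$. This is polylogarithmic, because \eqref{eq:T} forces $\rho\le C\log T$. We have not determined the rate inside that window. When $s/\rho=M^{o(1)}$, our upper and lower bounds also differ by the factor $\log M/\log(s/\rho)$.

\subsection{Excitation and stationarity}

No proof above uses a stationary distribution. Theorem~\ref{thm:main} conditions on one step of the past, and Lemma~\ref{lem:info} on two. A Poisson network with excitation may eventually explode. Corollary~\ref{cor:ms} applies to a record whose time averages remain bounded, and it makes no claim about other records. The sharp dependence on $\rho$ is proved here only for inhibitory networks.

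\section{Conclusions}

The RMLE for a GLAR model can be analyzed through the average information about each edge, without bounded observations or strong convexity. For inhibitory count networks, penalties computed from successive counts attain the minimax rate $\rho^{-1}e^{2\gamma\rho}s\log M/T$. Natural next problems are the sharp exponent for weights of both signs and for processes with several lags.

\section{Appendix}

\subsection{Supplementary Lemmas}

The first lemma is a standard Chernoff bound for adapted sequences. The second is the classical characteristic function argument for anti-concentration.

\begin{lemma}\label{lem:chernoff}
Let $\zeta_t\in[0,B]$ be adapted to a filtration, and let $\bar\zeta_t$ be its conditional mean given the preceding $\sigma$-field. For $u\in(0,1]$, $x>0$ and either choice of sign, with probability at least $1-e^{-x}$,
\[
\pm\sum_t(\zeta_t-\bar\zeta_t)\le u\sum_t\bar\zeta_t+\frac{Bx}u .
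\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm u\zeta_t}$ is at most $\exp(\pm u\bar\zeta_t+u^2\bar\zeta_t)$. So $\exp(\pm u\sum_t(\zeta_t-\bar\zeta_t)-u^2\sum_t\bar\zeta_t)$ has mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $X\in\mathbb R^M$ have independent coordinates, let $X'$ be an independent copy, and let $k\ge1$. Put $\psi_j=k^{-2}\E[(X_j-X_j')^2\one\{|X_j-X_j'|\le k\}]$. Then for all $v$,
\[
\E\min\{(v^\top X)^2,\|v\|_2^2\}\ge\frac1{24}\sum_j\psi_jv_j^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity take $\|v\|_2=1$, so that $r=\sum_j\psi_jv_j^2\le1$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,
\[
|\E e^{iv_jX_j/k}|^2=\E\cos\big(v_j(X_j-X_j')/k\big)\le1-\psi_jv_j^2/3 .
\]
By independence, $\E\cos(v^\top X/k)\le e^{-r/6}\le1-r/12$. Now use $1-\cos(y/k)\le2\min(y^2,1)$.
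\end{proof}

\begin{lemma}\label{lem:family}
Under Assumption~\ref{as:count}, fix $\tau\in(0,1]$ with $Z(\nu_{\max}+3\tau)<\infty$.
\begin{enumerate}
\item For $\theta\le\nu_{\max}+\tau$ and integers $k\ge1$,
\[
p(0|\theta)\ge c,\qquad p(1|\theta)\ge ce^\theta,\qquad p(k|\theta)\le Ce^{\theta-2\tau k}.
\]
The mean $Z'(\theta)$, the variance $Z''(\theta)$ and the second moment are all $\asymp e^\theta$.
\item For $\vartheta\in(-\infty,\nu_{\max}]^M$, let $\E^\vartheta$ be expectation under the product of the laws $p(\cdot|\vartheta_j)$. For $a\in[-b,0]^M$, put $\ell(a,\vartheta)=\sum_j[Z(\vartheta_j)-Z(\vartheta_j+a_j)]$. Then, for every $f\ge0$,
\begin{equation}\label{eq:tilt}
\E^\vartheta\big[e^{a^\top X}f(X)\big]=e^{-\ell(a,\vartheta)}\,\E^{\vartheta+a}f(X).
\end{equation}
Moreover, $0\le\ell(a,\vartheta)\le\gamma\|a\|_0$, and $\ell(a,\vartheta+a')\ge c\,\ell(a,\vartheta)$ for all $a'\in[-b,0]^M$.
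\end{enumerate}
\end{lemma}

\begin{proof}
The first two inequalities follow from $\log h(0)\le Z(\theta)\le Z(\nu_{\max}+\tau)$. For the third, use
\[
p(k|\theta)\le\frac{h(k)}{h(0)}\,e^{\theta+(k-1)(\nu_{\max}+\tau)},\qquad h(k)e^{k(\nu_{\max}+3\tau)}\le e^{Z(\nu_{\max}+3\tau)} .
\]
The three moments all lie between $p(0|\theta)p(1|\theta)$ and $\sum_kk^2p(k|\theta)$, which proves part 1.

Identity \eqref{eq:tilt} follows by multiplying the densities. For the remaining claims, write $\ell(a,\vartheta)=\sum_j\int_{a_j}^0Z'(\vartheta_j+u)\,du$. The function $Z'$ is positive and increasing, so each term lies in $[0,\gamma]$. By part 1, decreasing the argument of $Z'$ by at most $b$ reduces its value by at most a constant factor.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

By Lemma~\ref{lem:family} and a union bound, we can choose $U=C\log(MT/\delta)\ge1$ so that $e^{-\tau U}\le1/T$ and, with probability at least $1-\delta/4$, $X_{t,j}\le U$ for all $j$ and $1\le t\le T$. We work on this event and on the event of Lemma~\ref{lem:info}, so that $c/K\le J_j\le1$. Below we use at most $CM^3$ further inequalities, each of which fails with probability at most $e^{-x}$. With $x=CL$, their total failure probability is at most $\delta/4$.

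\paragraph{The matrix $H$.} Apply Lemma~\ref{lem:chernoff}, with both signs, to
\[
e^{\theta_{t,m}}X_{t,j}X_{t,k}\one\{X_{t,j}\le U,\ X_{t,k}\le U\}\in[0,CU^2].
\]
By the tail bound in Lemma~\ref{lem:family}, the indicator changes the conditional mean by at most $Ce^{-\tau U}\le C/T$. With \eqref{eq:Hbar}, this gives
\[
|H_{jk}-\overline H_{jk}|\le Cu\min(J_j,J_k)+\frac{CU^2L}{uT}.
\]
Take $u=c\kappa/\rho$. Each term is at most $\kappa\min(J_j,J_k)/(2\rho)$ when $T\ge C\kappa^{-2}\rho^2U^2KL$, which follows from \eqref{eq:T}. In particular, $H_{jj}\le CJ_j$.

\paragraph{The score.} Let $x_t=X_{t,j}\one\{X_{t,j}\le U\}$ and fix $u$ with $|u|\le\tau/U$. By \eqref{eq:model}, the variable $\exp\sum_t\big(ux_t\varepsilon_{t,m}-D_t(ux_t)\big)$ has mean one. By Lemma~\ref{lem:family}, $D_t(ux_t)\le Cu^2e^{\theta_{t,m}}x_t^2$. Markov's inequality gives, outside an event of probability $e^{-x}$,
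\[
ug_j\le Cu^2H_{jj}+x/T .
\]
Use this for $u=\pm\sqrt{2^iL/T}$ and all integers $0\le i\le\log_2(CK)$. There are at most $CM$ such values, and all satisfy $|u|\le\tau/U$ by \eqref{eq:T}. Choosing $i$ with $2^{-i}\asymp J_j$ gives $|g_j|\le C\sqrt{J_jL/T}$.

\paragraph{The counts.} Let $F_j=T^{-1}\sum_tZ'(\theta_{t,m})X_{t,j}$, so that $N_{m,j}=F_j+g_j$. Since $X_{t,j}\le X_{t,j}^2$, we have $F_j\le CH_{jj}\le CJ_j$. Lemma~\ref{lem:chernoff} applied to $e^{\theta_{t,m}}\one\{X_{t,j}=1\}$, together with \eqref{eq:Hbar}, gives $F_j\ge cJ_j-CL/T$. Finally, $L/T\le CJ_j/C_0$. For large $C_0$, both $L/T$ and $|g_j|$ are therefore small compared with $J_j$, and $N_{m,j}\asymp J_j$. \qed

\end{document}
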